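# Externalities Act as Noise: Optimal Rates for Bandit Learning in Large Continuous Games under Feedback Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a large population can approach equilibrium when each player sees only its own realized costs, exactly but with delay at most $d$. For pseudo-monotone plus games, the best $K$-round rate that holds for every population size is $K^{-1/4}+\sqrt{d/K}$, up to logarithms. Players who never communicate attain it with residual pseudo-gradient estimates. The matching lower bound holds for scalar actions, even against a randomized coordinator who reads every player's costs with infinite precision. Hence delays of order $k^\alpha$ leave the optimal exponent unchanged exactly when $\alpha\le 1/2$. We also obtain the optimal exponents for monotone and strongly monotone games. The main tool is a capacity bound showing that externalities can make exact costs as uninformative as a Gaussian channel.

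## I. INTRODUCTION

In demand response, routing and spectrum sharing, the number of participants can far exceed the number of rounds available for learning. Each participant typically observes only the cost it has incurred, and often observes it late. A useful guarantee for such a system must tolerate delays and must not deteriorate as the population grows.

Huang and Hu [1] treat delayed, noiseless cost observations with the residual pseudo-gradient estimate (RPG), which differences two consecutive costs. They prove almost sure convergence in pseudo-monotone plus games, without a rate. Their experiments show little effect from delays up to order $\sqrt k$.

Although their observations are exact, the variance of the RPG does not vanish, because each cost also reflects the exploration of the other players. One might expect a better method to avoid this. Every round produces one exact number per player, and a coordinator could try to cancel the interference. We show that in large games it cannot, and we find the optimal rate as a function of both the horizon and the delay.

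*Related Work:* Bravo et al. [3] analyzed bandit mirror descent in strictly monotone games, and Héliou et al. [6] allowed delayed rewards. In strongly monotone games, two-point estimates give the rate $O(1/k)$ [4]. Residual feedback was introduced in [5] and brought to games in [2], which proves rates $O(k^{-1+\epsilon})$ under strong pseudo-monotonicity and $O(k^{-1/2+\epsilon})$ under monotonicity. For monotone operators with exact first-order feedback, Censor and Shehu [7] show that the optimal delayed rate is $d/K$.

Classical statistical lower bounds put the noise into the oracle [11], [12]. Recent lower bounds for exact function values [13]–[15] concern a single objective, where a query returns one number about a high-dimensional unknown. Here the oracle is exact, and a round returns as many numbers as a pseudo-gradient does.

*Contributions:* We prove the following rates, uniformly in the population size.

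| Games | Error measure | Optimal rate | Gap between bounds |
|---|---|---|---|
| pseudo-monotone plus | residual | $K^{-1/4}+\sqrt{d/K}$ | $\log^{3/2}K$ |
| monotone, $d\lesssim\sqrt K$ | merit function | $K^{-1/2}$ | constant |
| strongly monotone, $d\lesssim K/\log K$ | squared distance | $K^{-1}$ | $\log K$ |

The lower bounds are the contribution. They rest on a capacity lemma for exact costs, and on a game whose solution requires many successive rounds of population-wide estimation. We borrow Fano's method [11], Gaussian conditioning [18], chains of hidden directions [7], [12], [16], and the differential test for pseudo-monotonicity [17]. The upper bounds combine known ideas: the RPG, stochastic extragradient [8], [9], and batching to absorb latency [10].

*Basic Notations:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi$ for projection onto the relevant strategy set. Mutual information $I$ is in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

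## II. SETUP AND PRELIMINARIES

### A. Problem Setup

There are $N$ players. Player $i$ chooses $x^i\in[-N^{-1/2},N^{-1/2}]$ and incurs the cost $J^i(x)$. The joint strategy set $\mathcal X$ lies in the unit ball. The pseudo-gradient is $F(x)=[\partial_{x^i}J^i(x)]_i$.

**Assumption 1.** Each $J^i$ is $C^1$, $F$ is $1$-Lipschitz, and $\sum_i\|\nabla J^i(x)\|^2\le\sigma^2$ on $\mathcal X$, where $\sigma\ge1$.

This is a per-capita normalization. Given actions $a\in[-1,1]^N$ and costs $f^i(a)$, put $x=a/\sqrt N$ and $J^i=f^i/N$. The Lipschitz constant of $F$ is unchanged, $\sigma^2$ bounds the population average of $\|\nabla f^i\|^2$, and norms become root mean squares over players.

**Assumption 2.** $F$ is pseudo-monotone plus. That is, $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$, and equality in the conclusion implies $F(x)=F(y)$.

**Definition 1.** A critical point is an $x_*\in\mathcal X$ with $\langle F(x_*),x-x_*\rangle\ge0$ for all $x\in\mathcal X$.

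Critical points exist, and they are the zeros of the residual
$$\operatorname{res}(x)=\|x-\Pi(x-F(x))\|.$$
The residual is $3$-Lipschitz. Comparing coordinates shows that
$$\|x-\Pi(x-\gamma F(x))\|\ge\gamma\operatorname{res}(x),\qquad 0<\gamma\le1. \tag{1}$$

The game is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$, and monotone if this holds with $\mu=0$. For monotone games we use the merit function $\operatorname{Err}(x)=\max_{p\in\mathcal X}\langle F(p),x-p\rangle$, as in [2].

### B. Setup for Feedback Delays

The profile played in round $k$ is $\hat X_k\in\mathcal X$. Player $i$ receives the exact, time-stamped value $\hat J^i_k=J^i(\hat X_k)$ at the end of round $k+d^i_k$.

**Assumption 3.** The delays are integers with $0\le d^i_k\le d$ for all $k\le K$. They may differ across players and depend on play.

The lower bounds allow more information. In a *coordinated algorithm*, $\hat X_k$ is any measurable function of a random seed and of all players' costs from rounds up to $k-d-1$. An *output* is any point of $\mathcal X$ computed from the seed and all costs of the $K$ rounds.

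## III. BANDIT EXTRAGRADIENT WITH FEEDBACK DELAYS

### A. Residual Pseudo-Gradient Estimate

Fix $\delta\in(0,1]$ and an integer $m\ge\max\{d,1\}$. A *phase at* $Z\in\mathcal X$ lasts $2m+1$ rounds. In its $k$-th round, player $i$ draws $u^i_k$ independently and uniformly from $[-1,1]$ and plays
$$\hat X^i_k=(1-\delta)Z^i+\delta u^i_k/\sqrt N.$$
The first $m+1$ costs arrive before the phase ends. The player then forms
$$\bar G^i=\frac1m\sum_{k=2}^{m+1}G_k^i,\qquad G^i_k=\frac{3\sqrt N}{\delta}(\hat J^i_k-\hat J^i_{k-1})u^i_k .$$
In the unscaled units of Section II-A, these formulas do not involve $N$.

**Lemma 1.** Under Assumption 1, conditionally on the history before the phase, $\|\mathbb E\bar G-F(Z)\|\le3\delta$ and $\mathbb E\|\bar G-\mathbb E\bar G\|^2\le8\sigma^2/m$.

### B. The Algorithm with Feedback Delays

**Algorithm 1** (Player $i$). Set $X^i_1=0$ and $\delta=1/K$. For $j=1,2,\dots$:

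1. Run a phase at $X^i_j$ to obtain $\bar G^i_j$. Set $X^i_{j+1/2}=\Pi(X^i_j-\bar G^i_j/4)$.
2. Run a phase at $X^i_{j+1/2}$ to obtain $\bar G^i_{j+1/2}$. Set $X^i_{j+1}=\Pi(X^i_j-\bar G^i_{j+1/2}/4)$.

Let $R=\lfloor K/(4m+2)\rfloor$ be the number of completed iterations.

**Theorem 1.** Suppose Assumptions 1 and 3 hold and $K\ge2$. In (i) and (ii) take $m=\max\{\lceil\sigma\sqrt K\rceil,d\}$.

(i) Under Assumption 2,
$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{res}(\hat X_k)\le C\Big(\frac{\sqrt\sigma}{K^{1/4}}+\sqrt{\frac dK}\Big).$$

(ii) If the game is monotone and $K\ge6m$, then
$$\mathbb E\operatorname{Err}\Big(\frac1R\sum_{j\le R}X_{j+1/2}\Big)\le C\Big(\frac{\sigma}{\sqrt K}+\frac dK\Big).$$

(iii) If the game is $\mu$-strongly monotone and $m=\lfloor\mu K/(48\log K)\rfloor\ge\max\{d,1\}$, then
$$\mathbb E\|X_{R+1}-x_*\|^2\le \frac{C\sigma^2\log K}{\mu^2K}.$$

Appendix A proves Lemma 1 and Theorem 1.

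## IV. LOWER BOUNDS FOR EXACT FEEDBACK

### A. The Information in Exact Costs

Suppose each of $n$ players has a hidden type, and pays its own base cost plus a fixed linear combination of everyone's base costs. The combination is drawn once, before play. It is encoded by
$$A=\mathrm{Id}+\frac b{\sqrt n}\,\Xi, \tag{2}$$
where $\Xi\in\mathbb R^{n\times n}$ has independent standard Gaussian entries.

**Lemma 2.** Let $\mathcal A$ be a finite set, let $w\in\mathcal A^n$ be random, and let $\zeta$ be further random data, with $(w,\zeta)$ independent of $\Xi$. In each round $k\le K$, a learner first sees a function $O_k$ of $(w,\zeta)$ and its earlier observations. It then sees
$$Y_k=AS_k,\qquad [S_k]_i=f_{k,i}(w_i).$$
Here the functions $f_{k,i}:\mathcal A\to\mathbb R$ are determined by the observations $\mathcal H_k$ preceding $Y_k$. Then
$$I(w;Y_k\mid\mathcal H_k)\le\frac n{2b^2}+O(\sqrt n),$$
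where the implied constant depends only on $K$, $b$ and $|\mathcal A|$.

The proof is in Appendix B. The bound places no restriction on the size or conditioning of the $S_k$, so arbitrarily fine finite differences do not evade it.

### B. Monotone Games

**Theorem 2.** Let $1\le\sigma\le\sqrt K$ and let $N$ be sufficiently large. For every coordinated algorithm with output $\hat x$, even with $d=0$:

(i) For $\sigma/(16\sqrt K)\le\mu\le1/2$, some $\mu$-strongly monotone game satisfying Assumption 1 has $\mathbb E\|\hat x-x_*\|^2\ge c\sigma^2/(\mu^2K)$.

(ii) Some monotone game satisfying Assumption 1 has $\mathbb E\operatorname{Err}(\hat x)\ge c\sigma/\sqrt K$.

The proof is in Appendix C. Its games have dominant strategies and would be solved in one round if their externalities were deleted.

### C. Pseudo-Monotone Plus Games

**Theorem 3.** Let $K\ge2$, $0\le d<K$ and $1\le\sigma\le\sqrt K$. There are arbitrarily large $N$ with the following property. For every coordinated algorithm, some $N$-player game satisfying Assumptions 1 and 2 has, with probability at least $1/2$,
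$$\min_{k\le K}\operatorname{res}(\hat X_k)\ge\frac c{\log^{3/2}K}\Big(\frac{\sqrt\sigma}{K^{1/4}}+\sqrt{\frac dK}\Big).$$
Each cost in this game is $C^\infty$ and strictly convex in the player's own action.

The game has leaders and followers. The leaders must discover $T$ hidden directions in order, and each discovery takes $d+1$ rounds. A direction is visible only while the followers track hidden targets that depend on the leaders' actions.

Passing all $T$ stages therefore requires order $T$ nats of information per follower. The pseudo-gradient has size about $T^{-1/2}$, and Lemma 2 then allows only about $1/(\sigma^2T)$ nats per follower per round. Appendices D–F give the proof.

**Corollary 1.** Fix $\sigma\ge1$ and $0\le\alpha<1$, and suppose $d^i_k\le k^\alpha$. Up to a factor $C_{\alpha,\sigma}\log^{3/2}K$, the best bound on $\frac1K\sum_{k\le K}\mathbb E\operatorname{res}(\hat X_k)$ that holds for all $N$ under Assumptions 1 and 2 is
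$$K^{-\min\{1/4,\,(1-\alpha)/2\}}.$$

Thus $\sqrt k$, the scale seen in the experiments of [1], is also the exact worst-case threshold for this class.

## V. CONCLUSION

In large games, exact cost observations are subject to statistical limits created by the players' externalities. Residual estimates reach these limits without communication, up to the logarithms stated above.

Our lower bounds need a population that is large relative to the horizon, and we have not quantified how large. Some such condition is necessary, since $N+1$ coordinated rounds approximate $F$ at a point arbitrarily well. The transition between the two regimes remains to be determined. We also do not address whether the last iterate can match the time-averaged bound of Theorem 1(i).

## APPENDIX

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The term $\hat J^i_{k-1}u^i_k$ has conditional mean zero. Integration by parts in $u^i_k$ shows that every $G^i_k$ has the same conditional mean,
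$$\mathbb E\big[\tfrac32(1-(u^i)^2)F_i(\hat X)\big].$$
The weight $\frac32(1-u^2)$ has mean $1$ and second moment $6/5$. By Cauchy–Schwarz, the squared bias is at most $\frac65\mathbb E\|F(\hat X)-F(Z)\|^2\le\frac65(2\delta)^2$.

The Poincaré inequality on $[-1,1]^N$ states that $\operatorname{Var}f\le\frac4{\pi^2}\mathbb E\|\nabla f\|^2$. Hence
$$\mathbb E\|G_k\|^2\le\frac{18N}{\delta^2}\sum_i\operatorname{Var}J^i(\hat X)\le\frac{72}{\pi^2}\sigma^2\le8\sigma^2 .$$
The centered $G_k$ are martingale differences, so averaging divides this bound by $m$. ∎

*Proof of Theorem 1.* Put $\Delta_j=X_{j+1/2}-X_j$ and $\nu=\sigma^2/m+\delta$. For integer and half-integer $j$, put $\varepsilon_j=\bar G_j-F(X_j)$. Adding the two projection inequalities and applying Young's inequality gives, for every $p\in\mathcal X$,
$$\|X_{j+1}-p\|^2\le\|X_j-p\|^2-\tfrac12\langle\bar G_{j+1/2},X_{j+1/2}-p\rangle-\|\Delta_j\|^2+\tfrac1{16}\|\bar G_{j+1/2}-\bar G_j\|^2. \tag{A.1}$$
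The last term is at most $\frac3{16}(\|\Delta_j\|^2+\|\varepsilon_j\|^2+\|\varepsilon_{j+1/2}\|^2)$. With $D_j=\mathbb E\|X_j-x_*\|^2$, Lemma 1 yields
$$D_{j+1}\le D_j-\tfrac12\mathbb E\langle F(X_{j+1/2}),X_{j+1/2}-x_*\rangle-\tfrac34\mathbb E\|\Delta_j\|^2+C\nu. \tag{A.2}$$

(i) Since $\operatorname{res}\le2$, we may assume $K\ge6m$. Pseudo-monotonicity makes the inner product in (A.2) nonnegative. By (1), $\operatorname{res}(X_j)\le4\|\Delta_j\|+\|\varepsilon_j\|$. So every profile played in iteration $j$ has residual at most $7\|\Delta_j\|+\|\varepsilon_j\|+6\delta$. Summing (A.2) over $j\le R+1$ bounds the time average of $\mathbb E\operatorname{res}^2$ by $C(m/K+\nu)$. Jensen's inequality gives (i).

(ii) Sum (A.1), apply monotonicity, and maximize over $p$. We have $\|p\|\le1$, and Lemma 1 gives
$$\mathbb E\Big\|\sum_{j\le R}\varepsilon_{j+1/2}\Big\|\le\sigma\sqrt{8R/m}+3R\delta.$$
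The expected merit is therefore at most $C(1/R+\nu+\sigma/\sqrt{Rm})$. Now use $R\ge K/(12m)$.

(iii) The inner product in (A.2) is at least $\frac\mu2\|X_j-x_*\|^2-\mu\|\Delta_j\|^2$, and $\mu\le1$. Thus $D_{j+1}\le(1-\mu/4)D_j+C\nu$. Since $R\ge4\mu^{-1}\log K$, we get $D_{R+1}\le 1/K+C\nu/\mu$. ∎

### B. Proof of Lemma 2

We use two standard facts.

**(G)** Suppose a standard Gaussian matrix $\Xi$ is applied to adaptively chosen vectors. Condition on the products and on any independent data. If $r$ is then determined and is orthogonal to those vectors, $\Xi r$ has law $\mathcal N(0,\|r\|^2\mathrm{Id})$.

**(V)** For any reference law $P_{\mathcal H}$ depending only on $\mathcal H$,
$$I(w;Y\mid\mathcal H)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid w,\zeta,\mathcal H)\,\big\|\,P_{\mathcal H}\big).$$

The idea is to give the learner a short description of the Gram matrix of $S_1,\dots,S_k$, after which only a Gaussian channel remains. Let $a_i=([S_1]_i,\dots,[S_k]_i)^\top$ and $\Sigma=\sum_ia_ia_i^\top$.

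By Carathéodory's theorem, $\Sigma=\sum_{i\in\mathcal I}\pi_ia_ia_i^\top$ with $|\mathcal I|\le k^2+1$ and $\pi_i\in[0,n]$. Rounding each weight up to a multiple of $1/n$ gives a matrix $\Sigma'$ with
$$\Sigma\preceq\Sigma'\preceq(1+1/n)\Sigma. \tag{B.1}$$
Let the message $\mathfrak m$ list these indices, their types $w_i$, and the rounded weights. For measurability, take the first list in a fixed order that satisfies (B.1). The message is a function of $(w,\mathcal H_k)$ and has entropy $O(\log n)$. Together with $\mathcal H_k$, it determines $\Sigma'$.

Choose $\beta\in\mathbb R^{k-1}$ of least norm among the minimizers of the quadratic form of $\Sigma'$ at $(-\beta,1)$, and call the minimum $\tau^2$. Put $r'=S_k-\sum_{l<k}\beta_lS_l$. Let $r$ be the component of $S_k$ orthogonal to $S_1,\dots,S_{k-1}$. By (B.1),
$$\|r\|^2+\|r'-r\|^2=\|r'\|^2\le\tau^2\le(1+1/n)\|r\|^2. \tag{B.2}$$

If $\tau=0$, then $(\mathcal H_k,\mathfrak m)$ determines $Y_k$. Otherwise, given $(\mathcal H_k,\mathfrak m)$, observing $Y_k$ is equivalent to observing
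$$Y'=\Big(Y_k-\sum_{l<k}\beta_lY_l\Big)\Big/\tau=Ar'/\tau.$$

Given $(w,\zeta,\mathcal H_k)$, the vector $A(r'-r)$ is a known combination of earlier observations. By (G), $Y'$ is Gaussian with mean $(r+A(r'-r))/\tau$ and covariance $\frac{b^2\|r\|^2}{n\tau^2}\mathrm{Id}$. By (B.2), its divergence from $\mathcal N(0,\frac{b^2}n\mathrm{Id})$ is at most
$$\frac n{2b^2}\Big(1+\frac{\|A\|}{\sqrt n}\Big)^2+\frac12 .$$
Since $\mathbb E\|A\|^2$ is bounded in $n$, the expectation is $n/(2b^2)+O(\sqrt n)$. Apply (V) and add the entropy of $\mathfrak m$. ∎

### C. Proof of Theorem 2

Take $n=N$, $b=4\sqrt K$ and $a=\sigma/(32\mu\sqrt K)\le1/2$. Let $w$ be uniform on $\{\pm1\}^N$, and define
$$J^i(x)=\tfrac\mu2(x^i)^2-\mu a[AS(x)]_i,\qquad [S(x)]_i=w_ix^i/\sqrt N.$$
Then $F(x)=\mu(x-x_*)$ with $x_*^i=aA_{ii}w_i/\sqrt N$.

With probability $1-o(1)$, we have $\|A\|\le4b$ and all $A_{ii}\in[1/2,2]$. On this event $x_*\in\mathcal X$. The Jacobian of the cost vector has Frobenius norm at most $\mu+4\mu ab\le\sigma$, so Assumption 1 holds.

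Fix the seed. Lemma 2 gives $I(w;\hat x)\le N/32+o(N)$. Let $p_i$ be the probability that the sign of $\hat x^i$ differs from $w_i$. Since the $w_i$ are independent, Fano's and Pinsker's inequalities give
$$2\sum_i(p_i-\tfrac12)^2\le I(w;\hat x).$$
So the average of the $p_i$ is at least $3/8-o(1)$.

On the event above, each wrong sign contributes at least $a^2/(4N)$ to the squared error. Averaging over the seed, some admissible game has $\mathbb E\|\hat x-x_*\|^2\ge a^2/12$. This proves (i).

For (ii), take $\mu=\sigma/(16\sqrt K)$. The test point $p=(\hat x+x_*)/2$ gives $\operatorname{Err}(\hat x)\ge\frac\mu4\|\hat x-x_*\|^2$. ∎

### D. A Moving Barrier

Let $T\ge T_0$, where $T_0$ is a large absolute constant. Put $\ell=\log T$ and $H=220\ell$.

**Lemma D.1.** There is a smooth function $\Psi(\eta,s)>0$ on $\mathbb R^T\times\mathbb R$, convex in $\eta$ and nondecreasing in $s$, with the following structure:

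- It equals a constant below $1/4$ for $s\le0$, and does not depend on $s$ for $s\ge T$.
- For $s\le t$, it does not involve $\eta_{t+1},\dots,\eta_T$.

Moreover, wherever $\Psi\le1$:

(i) $\|\nabla_\eta\Psi\|\le C$, $\|\nabla^2_\eta\Psi\|\le C$, and $\|\nabla_\eta\partial_s\Psi\|\le C\partial_s\Psi$.

(ii) $\eta_t>H+1$ for every $t\le s$.

(iii) If also $\Psi\ge1/2$, then $\theta=-\nabla_\eta\Psi$ satisfies $\|\theta\|\ge c/\sqrt\ell$ and $\langle\theta,\eta\rangle\le C\ell\sqrt T\|\theta\|$.

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $a_t=\chi(s-t+1)$. At most one $a_t$ lies strictly between $0$ and $1$.

Let $\beta_j=2^{10+j}$ and $\alpha_j=H+8+4j$ for $0\le j\le\bar\jmath$, where $\bar\jmath$ is the first index with $\beta_j\ge T$. Let $\phi_0(v)=e^{-v}$, and let $\phi_j(v)=\phi(v)=\log(1+e^{-v})$ for $j\ge1$. Define
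$$\Lambda_j=\sum_{t=1}^Ta_t\phi_j(\eta_t-\alpha_j),\qquad\Psi_j=\exp\frac{\Lambda_j-\beta_j}{\sqrt{\beta_j}},\qquad\Psi=\sum_j\Psi_j.$$
The structural claims are immediate. Now assume $\Psi\le1$, so that $\Lambda_j\le\beta_j$ for every $j$.

(i) For $j\ge1$, we have $|\phi'|\le\min\{1,\phi\}$ and $\phi''\le1$. These give $\|\nabla\Lambda_j\|^2\le\beta_j$ and $\|\nabla^2\Lambda_j\|\le1$. For $j=0$, both norms are at most $\beta_0$. For every $j$, $\|\nabla\partial_s\Lambda_j\|\le\partial_s\Lambda_j$. Hence
$$\|\nabla\Psi_j\|+\|\nabla^2\Psi_j\|\le C\Psi_j,\qquad\|\nabla\partial_s\Psi_j\|\le C\partial_s\Psi_j.$$
Sum over $j$.

(ii) If $t\le s$, then $a_t=1$, so $e^{\alpha_0-\eta_t}\le\beta_0<e^7$.

(iii) Call $j$ *tight* if $\Lambda_j\ge7\beta_j/8$. The other indices contribute at most $\sum_je^{-\sqrt{\beta_j}/8}<1/4$ to $\Psi$. So the tight ones contribute at least $1/4$.

Fix a tight $j$. Write $v_t=\eta_t-\alpha_j$ and $\mathcal B=\{t:a_t>0,\ v_t\le4\}$. We claim that
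$$|\mathcal B|\le4\beta_j,\qquad\sum_{t\notin\mathcal B}a_t\phi_j(v_t)\le\beta_j/8.$$
For $j=\bar\jmath$, both bounds follow from $T\le\beta_j$. For $j<\bar\jmath$, use $\Lambda_{j+1}\le2\beta_j$ together with two inequalities: $\phi(v-4)\ge\log2$ for $v\le4$, and $\phi_j(v)\le2e^{-4}\phi(v-4)$ for $v>4$.

It follows that $\sum_{\mathcal B}a_t\phi_j(v_t)\ge3\beta_j/4$. For $j\ge1$, convexity gives $4|\phi'(v)|\ge\phi(v)-\phi(v+4)$. Also $\sum_ta_t\phi(v_t+4)\le\Lambda_{j-1}\le\beta_j/2$. Therefore
$$\sum_{t\in\mathcal B}a_t|\phi_j'(v_t)|\ge\beta_j/16 .$$
This holds for $j=0$ too, because $|\phi_0'|=\phi_0$. By Cauchy–Schwarz, $\|\nabla\Lambda_j\|^2\ge\beta_j/1024$.

All partial derivatives in $\eta$ have the same sign, so
$$\|\theta\|^2\ge\sum_j\|\nabla\Psi_j\|^2\ge c\sum_{j\text{ tight}}\Psi_j^2\ge c/\ell.$$
Finally, $0\le\theta_t\le e^{\alpha_{\bar\jmath}-\eta_t}$. Splitting each $\eta_t$ at the level $\alpha_{\bar\jmath}+2\ell\le C\ell$ gives $\langle\theta,\eta\rangle\le C\ell\sqrt T\|\theta\|+1/T$. The lower bound on $\|\theta\|$ absorbs the last term. ∎

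### E. The Hard Game

Set
$$h=\frac{c_1}{\ell\sqrt T},\qquad\kappa=\frac1\ell,\qquad b=\frac\sigma h,$$
where $c_1$ is a small absolute constant. With $K,\sigma,T$ fixed, we take $M$ large, and then take $n$ to be a large multiple of $M$. Terms $o(1)$ refer to $n\to\infty$ and are uniform on $\mathcal X$.

There are $N=2n$ players. Write $x=(y,q)$, where $y$ holds the actions of $n$ followers and $q$ those of $n$ leaders. Split the leaders into $M$ equal groups. Let the columns of $U\in\mathbb R^{n\times M}$ be the group indicators scaled to unit norm, and put $z=U^\top q$. Then $\|z\|\le1$ and $\|z\|_\infty\le M^{-1/2}$.

Draw the following independently:

- $V=[v_1,\dots,v_T]\in\mathbb R^{M\times T}$, with independent $\mathcal N(0,1/M)$ entries;
- independent types $w_i$, uniform on $\{\pm1\}^M$, with $W$ the matrix whose rows are $w_i^\top/\sqrt n$;
- a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times M}$, with $\tilde W=W+\Gamma/n$;
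- the matrix $A$ of (2).

The perturbation $\Gamma$ prevents the digits of one exact aggregate from revealing all the types. Define
$$e=y-\kappa Wz,\qquad Q=\|y\|^2-2\kappa\langle\tilde W^\top y,z\rangle+(1+n^{-1/4})\kappa^2\|z\|^2,$$
$$\rho=h\sqrt{h^2+Q}-h^2,\qquad\lambda=\frac h{\sqrt{h^2+Q}}.$$
Extend $\rho$ and $\lambda$ smoothly to negative $Q$, so that everything is defined for every draw. Put
$$\Phi(x,s)=\rho(x)+\tfrac{h^3}2\|x\|^2+h^2\Psi(V^\top z/h,s)+\frac{h^2s}{4T}.$$
Since $\partial_s\Phi\ge h^2/(4T)$, the equation $\Phi(x,s)=h^2$ has a unique solution $s(x)$, which is smooth. Let $F^0(x)=(\nabla_x\Phi)(x,s(x))$.

With $[S(x)]_i=e_i^2/2$, the costs are
$$J^i(x)=\lambda(x)[AS(x)]_i+\tfrac{h^3}2y_i^2\qquad\text{for a follower},$$
$$J^i(x)=\int_0^{x^i}F^0_i(r;x^{-i})\,dr\qquad\text{for a leader}.$$

Call a draw *regular* if:

- **(R1)** $\|V\|\le2$, and $\|V\theta\|_1\ge\sqrt{M/2}\,\|\theta\|$ for all $\theta$;
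- **(R2)** $\|A\|\le4b$, and each of $\max_i|A_{ii}-1|$, $\|\tilde W-W\|$ and $\|W^\top W-\mathrm{Id}\|$ is at most $n^{-1/3}$;
- **(R3)** for all $\|z\|\le1$, the point $\kappa Wz$ is within $h^2$ of the followers' cube.

Condition (R1) has probability tending to one as $M\to\infty$, by the uniform law of large numbers and $\sqrt{2/\pi}>\sqrt{1/2}$. Condition (R2) has probability $1-o(1)$ by standard concentration.

In (R3), the squared distance is $\frac1n\sum_i(\kappa|\langle w_i,z\rangle|-2^{-1/2})_+^2$. By Hoeffding's inequality, its mean is at most $4e^{-\ell^2/4}\le h^4/2$. So (R3) has probability $1-o(1)$, again by the uniform law.

For $0\le t\le T$, call $x$ *$t$-deep* if $Q(x)\le4h^2$ and $\langle v_l,z\rangle>Hh$ for all $l\le t$.

**Lemma E.1.** For regular draws and large $n$:

(i) The game satisfies Assumption 2, and each cost is strictly convex in the player's own action. Also $F$ is $C$-Lipschitz and $\sum_i\|\nabla J^i\|^2\le C\sigma^2$.

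(ii) If $x$ is not $t$-deep, replacing $v_{t+1},\dots,v_T$ by zero changes no cost at $x$.

(iii) There is an absolute constant $c_2>0$ such that $\operatorname{res}(x)<c_2h/\sqrt\ell$ implies that $x$ is $T$-deep.

*Proof.* By (R2), $Q$ is a positive semidefinite quadratic form, with $Q\le4\|x\|^2$ and $Q=\|e\|^2+o(1)$. Hence $\rho$ is convex and nonnegative, and
$$\|\nabla\rho\|\le2\lambda\sqrt Q\le2h,\qquad\|\nabla^2\rho\|\le4 .$$
We have $\Psi\le1$ at $s(x)$. For $s(x)\ge0$ this follows from $\Phi=h^2$, and for $s(x)<0$ from Lemma D.1.

(i) Implicit differentiation gives
$$DF^0=\nabla_x^2\Phi-\psi\,(F^0)^\top,\qquad\psi=\nabla_x\partial_s\Phi/\partial_s\Phi.$$
By Lemma D.1(i),
$$\|F^0\|\le Ch,\qquad\|\psi\|\le C/h,\qquad h^3\mathrm{Id}\preceq\nabla_x^2\Phi\preceq C\,\mathrm{Id}.$$
Thus $\|DF^0\|\le C$, and every unit vector $v$ satisfies
$$v^\top DF^0v\ge h^3-(C/h)|\langle F^0,v\rangle|. \tag{E.1}$$

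For leaders, $F_i=F^0_i$. For followers,
$$F_i-F^0_i=\lambda\big((A_{ii}-1)e_i+\kappa[(\tilde W-W)z]_i\big)+[AS]_i\,\partial_{y_i}\lambda.$$
The expression in parentheses is a linear map of $x$ with norm $o(1)$. Since $\|e\|_\infty\le(1+\sqrt M)/\sqrt n$, both $\|AS\|$ and $\|D(AS)\|$ are $o(1)$. The first two derivatives of $\lambda$ are bounded in terms of $h$ alone. Therefore
$$\|F-F^0\|+\|DF-DF^0\|=o(1).$$
In particular, $F$ is $C$-Lipschitz.

By (E.1), $v^\top DFv>0$ whenever $\langle F,v\rangle=0$. So the function $r\mapsto\langle F(x+rv),v\rangle$ has positive derivative at each of its zeros. If it starts nonnegative, it is strictly positive afterwards. This implies Assumption 2.

The vector $\psi$ has the form $(0,Ug)$ with $\|g\|\le C/h$, so its entries are $o(1)$. Hence $\partial_iF_i\ge h^3-o(1)>0$, which gives strict convexity.

We have $\|DS\|_F\le3\|e\|$ and $\lambda\|e\|\le h$. So the Jacobian of the followers' costs has Frobenius norm at most $12bh+h^3+o(1)\le C\sigma$. For a leader, $\|\nabla J^i\|^2\le(F_i^0)^2+C(x^i)^2$, and these terms sum to at most $C$.

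(ii) Suppose $s(x')\ge t$ for some $x'\in\mathcal X$ within $N^{-1/2}$ of $x$. Then $\rho(x')\le h^2$, so $Q(x')\le3h^2$. Lemma D.1(ii) gives $\langle v_l,z'\rangle>(H+1)h$ for all $l\le t$. For large $n$, it follows that $x$ is $t$-deep.

Consequently, if $x$ is not $t$-deep, then $s<t$ on every segment of integration in the leaders' costs. On these segments $s$ and $F^0$ do not involve $v_{t+1},\dots,v_T$. The followers' costs never involve $V$.

(iii) By the argument for (ii), it suffices to prove $s(x)>T$. Suppose instead that $s(x)\le T$, and write $r=\operatorname{res}(x)<c_2h/\sqrt\ell$.

The followers' block of $F$ is $\lambda e+h^3y+o(1)$. By (R3), the point $y-\lambda e=(1-\lambda)y+\lambda\kappa Wz$ lies within $h^2$ of their cube. Hence $\lambda\|e\|\le r+2h^2$, and so $\lambda\sqrt Q\le3c_2h/\sqrt\ell$. For small $c_2$, this gives
$$\rho\le h^2/16,\qquad\|\nabla\rho\|\le6c_2h/\sqrt\ell.$$
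The equation $\Phi=h^2$ now forces $\Psi\ge1/2$, so Lemma D.1(iii) applies at $\eta=V^\top z/h$.

The leaders' block is $F_q=-hUV\theta+\nabla_q\rho+h^3q$. Take the feasible point $q'=N^{-1/2}\operatorname{sign}(UV\theta)$. Then
$$\langle F_q,q-q'\rangle\ge\frac{h\|V\theta\|_1}{\sqrt{2M}}-h^2\langle\theta,\eta\rangle-2\|\nabla\rho\|-2h^3\ge\Big(\frac12-Cc_1\Big)h\|\theta\|-\frac{13c_2h}{\sqrt\ell}.$$
On the other hand, the projection inequality gives $\langle F_q,q-q'\rangle\le(2+\|F\|)r\le3r$. Choose $c_1$ so that $Cc_1\le1/4$. Since $\|\theta\|\ge c/\sqrt\ell$, the two bounds contradict each other for small enough $c_2$. ∎

### F. Proofs of Theorem 3 and Corollary 1

Dividing all costs by an absolute constant makes every regular game satisfy Assumption 1. This does not change the information in the costs. By (1), it reduces residuals by at most the same constant. It therefore suffices to show that the algorithm is unlikely to play a $T$-deep profile.

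Fix the seed. Let $\tau_t$ be the first round in which the profile is $t$-deep. Write $y_k,z_k$ for the values of $y,z$ in round $k$.

*Step 1: the stages are passed in order.* For $0\le t<T$, run the algorithm on the game with $v_{t+1},\dots,v_T$ replaced by zero. Let $\mathcal E_t$ be the span of the $K$ vectors $z_k$ in that run, and let $P_t$ be the projection onto it.

This subspace is independent of $v_{t+1}$, so $\mathbb E\|P_tv_{t+1}\|^2\le K/M$. Let $\Omega_0$ be the event that the draw is regular and $\|P_tv_{t+1}\|\le h$ for every $t<T$. For large $M$ and then large $n$, we have $\mathbb P(\Omega_0)\ge9/10$, uniformly over algorithms.

Suppose $\Omega_0$ holds and $\tau_T\le K$. By Lemma E.1(ii), the true and modified runs play the same profiles through round $\min\{\tau_t+d,K\}$. In those rounds $z_k\in\mathcal E_t$, so $\langle v_{t+1},z_k\rangle\le h$. Hence
$$\tau_{t+1}\ge\tau_t+d+1. \tag{F.1}$$

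The vectors $z_{\tau_1},\dots,z_{\tau_t}$ lie in $\mathcal E_t$, whereas
$$\operatorname{dist}(z_{\tau_{t+1}},\mathcal E_t)\ge\frac{Hh-h}{\|v_{t+1}\|}\ge\frac{Hh}4.$$
Thus the run contains $T$ profiles, with values $(y^{(t)},z^{(t)})$, for which $Z=[z^{(1)},\dots,z^{(T)}]$ satisfies
$$\det(Z^\top Z)\ge(Hh/4)^{2T},\qquad\sum_{t=1}^T\|y^{(t)}-\kappa Wz^{(t)}\|^2\le5Th^2. \tag{F.2}$$
Let $\mathcal S$ be the event that some $T$ played profiles satisfy (F.2).

*Step 2: such profiles cannot be guessed.* Fix $T$ profiles that satisfy the determinant bound, and draw $w$ independently of them. The sum in (F.2) equals $\frac1n\sum_i\|p_i-\kappa Z^\top w_i\|^2$ for fixed vectors $p_i\in\mathbb R^T$.

Let $g\sim\mathcal N(0,\mathrm{Id}_T)$. The Fourier representation of the Gaussian gives
$$\mathbb E\exp\Big(-\frac{\|p_i-\kappa Z^\top w_i\|^2}{2h^2}\Big)\le\mathbb E\prod_{a=1}^M\Big|\cos\frac{\kappa[Zg]_a}h\Big|.$$
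We have $|[Zg]_a|\le\|g\|_1/\sqrt M$, and $|\cos v|\le e^{-v^2/2}$ for $|v|\le1$. So the right side is at most
$$\mathbb P(\|g\|_1>h\sqrt M)+\det\big(\mathrm{Id}+\kappa^2Z^\top Z/h^2\big)^{-1/2}.$$
Since $\kappa H/4=55>e^4$, this is at most $e^{-7T/2}$ for large $M$.

By Markov's inequality and independence of the $w_i$, condition (F.2) has probability at most $e^{5Tn/2}e^{-7Tn/2}=e^{-Tn}$. So if $w$ were independent of the played profiles, $\mathcal S$ would have probability at most $K^Te^{-Tn}$. Data processing, applied to the indicator of $\mathcal S$, now gives for every fixed $V$
$$\mathbb P(\mathcal S)\le\frac{I(w;\hat X_1,\dots,\hat X_K)+\log2}{T(n-\log K)}. \tag{F.3}$$

*Step 3: little information is available.* Keep $V$ fixed. Give the algorithm, without delay,
$$O_k=\tilde W^\top y_k,\qquad Y_k=AS(\hat X_k).$$
These determine all costs of round $k$, because $O_k$ determines $Q(y_k,q)$ for every $q$. The $i$-th entry of $S(\hat X_k)$ is a known function of $w_i$. So Lemma 2 applies to $Y_k$ with $\zeta=\Gamma$.

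Given the past, $O_k$ is either known or equivalent to $W^\top v+\Gamma^\top v/n$. Here $v$ is the normalized component of $y_k$ orthogonal to $y_1,\dots,y_{k-1}$. By (G), given the past and $(w,\Xi)$, this vector has law $\mathcal N(W^\top v,n^{-2}\mathrm{Id}_M)$. Also $\|W^\top v\|^2\le M$. Applying (V) with reference law $\mathcal N(0,\mathrm{Id}_M)$ bounds its information by $M(1+\log n)$.

The chain rule therefore bounds the mutual information in (F.3) by $nK/(2b^2)+o(n)$. Uniformly in $V$ and the algorithm,
$$\mathbb P(\mathcal S)\le\frac K{2b^2T}+o(1)=\frac{c_1^2K}{2\sigma^2\ell^2T^2}+o(1). \tag{F.4}$$

*Step 4: choice of $T$.* Take
$$T=\max\Big\{T_0,\ \Big\lceil\min\Big\{\frac K{d+1},\frac{\sqrt K}\sigma\Big\}\Big\rceil\Big\}.$$
If $T\ge K/(d+1)$, then (F.1) rules out $\tau_T\le K$ on $\Omega_0$. If $T\ge\sqrt K/\sigma$, then (F.4) gives $\mathbb P(\mathcal S)\le1/3$.

In either case, with probability at least $1/2$ the draw is regular and no $T$-deep profile is played. Averaging over the seed shows that some fixed regular game has this property with probability at least $1/2$. By Lemma E.1(iii), all residuals are then at least $c/(\ell^{3/2}\sqrt T)$. This proves Theorem 3. ∎

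*Proof of Corollary 1.* The upper bound is Theorem 1(i) with $d=\lfloor K^\alpha\rfloor$.

For the lower bound, take $d^i_k=\lfloor k^\alpha\rfloor$. Costs then arrive in order, and Step 1 gives $\tau_{t+1}\ge\tau_t+\tau_t^\alpha$ in place of (F.1). By concavity,
$$\tau_{t+1}^{1-\alpha}\ge\tau_t^{1-\alpha}+2^{1-\alpha}-1.$$
So $\tau_T\le K$ requires $T<C_\alpha K^{1-\alpha}$. Repeat Step 4 with $C_\alpha K^{1-\alpha}$ in place of $K/(d+1)$. ∎

## REFERENCES

[1] Y. Huang and J. Hu, "A bandit learning method for continuous games under feedback delays with residual pseudo-gradient estimate," arXiv:2303.16433, 2023.

[2] Y. Huang and J. Hu, "Zeroth-order learning in continuous games via residual pseudogradient estimates," arXiv:2301.02279, 2023.

[3] M. Bravo, D. Leslie, and P. Mertikopoulos, "Bandit learning in concave N-person games," *NeurIPS*, 2018.

[4] T. Tatarenko and M. Kamgarpour, "On the rate of convergence of payoff-based algorithms to Nash equilibrium in strongly monotone games," arXiv:2202.11147, 2022.

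[5] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, 2022.

[6] A. Héliou, P. Mertikopoulos, and Z. Zhou, "Gradient-free online learning in continuous games with delayed rewards," *ICML*, 2020.

[7] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[8] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stochastic Systems*, 2011.

[9] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM J. Optim.*, 2017.

[10] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *JMLR*, 2012.

[11] M. Raginsky and A. Rakhlin, "Information-based complexity, feedback and dynamics in convex programming," *IEEE Trans. Inf. Theory*, 2011.

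[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[13] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

[14] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.

[15] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[16] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[17] S. Karamardian, S. Schaible, and J.-P. Crouzeix, "Characterizations of generalized monotone maps," *J. Optim. Theory Appl.*, 1993.

[18] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.
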